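\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}

\title{A logarithmic cutoff for approximate Nash equilibria\\ in a synchronization game of spiking neurons}
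\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the best attainable Nash error depends on the horizon $T$ in the game of $n$ spiking neurons of Bo, Yang and Wang, when the neurons are identical and each control is a function of time and the neuron's own potential. For synaptic strengths in an explicit interval $(k_-,k_+)$, the mean field equilibrium grows at a rate $r>0$. On a range of diverging horizons that extends past $(\log n)/(2r)$, we prove that the least Nash error of symmetric affine feedbacks with bounded gain is asymptotic to $\cE_\infty/(1+\chi ne^{-2rT})$, with explicit positive constants. It therefore rises from $0$ to $\cE_\infty$ in a window of bounded width. Nonlinear and asymmetric feedbacks with a fixed Lipschitz bound improve neither this horizon nor the level $\cE_\infty$, provided that their slopes keep the growth rate of perturbations below $r$. For strengths in $(1,k_-)$, the mean field strategy remains an approximate equilibrium up to horizons $o(n)$.
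\end{abstract}

\section{Introduction}

A standard stochastic description of a nervous system lets each neuron lose potential when it spikes, receive potential through chemical synapses, and drift toward the population average through gap junctions (see \citet{GL13} and \citet{DG15}). The external control of a single neuron is also a classical subject (e.g., \citet{FT03}). \citet{BYW24} combine the two in a game in which each of $n$ neurons pays for its control and for its distance from the average potential. From the mean field equilibrium they build a feedback that is affine in the neuron's own potential. Their main theorem states that its Nash error vanishes as $n\to\infty$ on a fixed horizon. That horizon contains a bounded mean number of spikes per neuron, so it is natural to ask how far it can be extended, with this feedback or with a better one.

Approximate equilibria have been central to mean field game (MFG) theory since \citet{HM06} and \citet{LL07}. For dynamics with jumps, see \citet{BC19} and \citet{CF20}. In linear-quadratic diffusion models on a fixed horizon, \citet{HY21} obtain the error $O(1/n)$, and \citet{L26} obtains this order for regularized games with sampled types. On long horizons, \citet{CJ25} and \citet{CZ26} prove turnpike estimates for finite games. \citet{R26} proves uniform-in-time convergence of linear-quadratic Nash systems under strong displacement monotonicity, and \citet{TZ26} prove convergence of ergodic open-loop equilibria under monotonicity and dissipativity. In the negative direction, \citet{CR20} show that ergodic games can have equilibria which the MFG does not describe. These works do not bound from below the error of every profile in a class of decentralized feedbacks, which is what our question requires.

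In this paper, we give such a bound for identical neurons and show that it is attained. The answer depends on the slope $k$ of the connection strength function through two explicit thresholds $1<k_-<k_+$. If $1<k<k_-$, the strategy of \citet{BYW24} has error $O(T/n)$ on diverging horizons $T=o(n)$. If $k_-<k<k_+$, the equilibrium potential grows like $e^{rt}$. Among all symmetric affine own-potential feedbacks with a fixed, sufficiently large bound on the gain, the least error is then
\[
(1+o(1))\,\frac{\cE_\infty}{1+\chi\, ne^{-2rT}},
\]
where $\cE_\infty>0$ has a closed form and $\chi>0$ is given by an integral. This holds for diverging horizons up to a multiple of $\log n$ that exceeds $(\log n)/(2r)$, and up to $o(n)$ in the lower part of the interval. Borrowing a term from Markov chains \citep{D96}, the error has a cutoff at $(\log n)/(2r)$. Before the cutoff, the mean field strategy is optimal in this class to first order. After it, the error of that strategy diverges and no member of the class is an approximate equilibrium. Since nonlinear strategies can outperform affine ones in decentralized problems \citep{W68}, we also treat nonlinear, asymmetric Lipschitz feedbacks. They have the same cutoff and the same level $\cE_\infty$, under a slope condition which keeps the growth rate of perturbations below $r$. All errors are additive, as in \citet{BYW24}.

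The proof weighs two sources of regret. If the mean potential reaches a level $\mu$, the spikes make the average fluctuate by $|\mu|/\sqrt n$. A neuron cannot follow these fluctuations, because a burst of its own spikes erases the information stored in its potential. This costs it an amount of order $\mu^2/n$. The population can instead prevent the growth, but only if neurons depart from their best responses at early times, and $\cE_\infty$ is the least cost of doing so. Logarithmic times are familiar from the amplification of small noise near an unstable point \citep{K81}. The present cutoff occurs even for parameters at which the mean field feedback damps perturbations. We use two standard tools, completion of squares \citep{YZ99} and the martingale representation of Poisson functionals \citep{LP11}.

Section~\ref{sec:model} introduces the game and the classes of feedbacks. Section~\ref{sec:MFE} studies the consistency condition when best responses are only approximate. Section~\ref{sec:ANE} states and proves the main results. Appendix~\ref{sec:app} contains the proofs of two auxiliary lemmas.

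\section{The Model}\label{sec:model}

We consider the game of \citet{BYW24} with a single type of neuron. Let $N^1,\dots,N^n$ be independent Poisson random measures with intensity $\nu(dz)dt$, where $\nu\ne\delta_0$ is a probability measure on $[0,1]$. Let $(\mathcal F_t)$ be their augmented filtration, and let $\tilde N^j$ be the compensated measures. The potentials $\bU=(U^1,\dots,U^n)$ and their average $M=\frac1n\sum_jU^j$ satisfy $U_0^i=u>0$ and
\begin{equation}\label{eq:dyn}
dU_t^i=\big(-a(U_t^i-M_t)+c\theta_t^i\big)dt-\int zU^i_{t-}N^i(dt,dz)+\frac1n\sum_{j\ne i}\int\phi(zU_{t-}^j)N^j(dt,dz).
\end{equation}
Here $a,c>0$ and $\phi(x)=kx+\ell$ with $\ell>0$. We work in the range $k>1$. With $y^i=U^i-M$, the cost of neuron $i$ is
\[
J_i=\E\Big[\int_0^T\big(|\theta_t^i|^2+\rho\theta_t^iy_t^i+\beta|y_t^i|^2\big)dt+\gamma|y_T^i|^2\Big],
\]
where $\rho,\beta,\gamma>0$ and $\rho^2<4\beta$. Replacing $(\theta,\rho,\beta,\gamma)$ by $(c\theta,c\rho,c^2\beta,c^2\gamma)$ multiplies all costs by $c^2$, so we take $c=1$. We write
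\[
\|X\|^2=\E\int_0^T|X_t|^2dt,\qquad \|X\|_*^2=\|X\|^2+\E|X_T|^2,\qquad |x|_1=\sum_j|x_j| .
\]
A bar denotes an average over the neurons. The set $\mathcal A$ of admissible controls consists of the adapted c\`adl\`ag processes with $\|\theta\|<\infty$.

\begin{definition}[Nash error]
A local profile $\bphi=(\varphi_1,\dots,\varphi_n)$ consists of continuous functions on $[0,T]\times\R$ that are Lipschitz in the second variable, uniformly in the first. It prescribes $\theta^j_t=\varphi_j(t,U^j_t)$. The regret of neuron $i$ and the Nash error are
\[
\cE_i(\bphi)=J_i(\bphi)-\inf_{\theta\in\mathcal A}J_i(\theta,\bphi^{-i}),\qquad \cE(\bphi)=\max_i\cE_i(\bphi),
\]
where the other neurons keep their feedback functions when neuron $i$ deviates.
\end{definition}

This convention for deviations is the one used in the proof of Theorem 4.1 of \citet{BYW24}. Set
\[
\lambda_1=\int z\,\nu(dz),\quad \lambda_2=\int z^2\nu(dz),\quad g=(k-1)\lambda_1,\quad \kappa=a+\frac\rho2+\lambda_1,\quad q=\beta-\frac{\rho^2}4 .
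\]
All of these constants are positive, and $\lambda_2<\kappa$.

\begin{definition}[Classes of profiles]
Let $L>0$, $K\ge0$ and $\omega\in\R$.
\begin{itemize}
\item[\rm(i)] $\cL(L)$ consists of the symmetric affine profiles, in which every $\varphi_j(t,x)$ equals the same function $\varphi(t,0)-p(t)x$, with gain $|p|\le L$.
\item[\rm(ii)] $\cS(L,\omega,K)$ consists of the $L$-Lipschitz local profiles for which there is a measurable $p:[0,T]\to[-L,L]$ such that $\partial_x\varphi_j(t,\cdot)\le-p(t)$ a.e.\ for all $j$ and $t$, and
\begin{equation}\label{eq:growth}
\int_s^t(g-p)\le\omega(t-s)+K,\qquad 0\le s\le t\le T .
\end{equation}
\end{itemize}
\end{definition}

Neither class restricts the size of $\varphi_j(t,0)$. The number $\omega$ bounds the growth rate of perturbations. Every $L$-Lipschitz local profile belongs to $\cS(L,g+L,0)$. The horizons that we can treat depend on $\omega$ as follows.

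\begin{assumption}\label{ass}
The horizons satisfy $T_n\to\infty$. Either $\omega<0$ and $T_n=o(n)$, or $\omega>0$ and $\limsup_nT_n/\log n<1/(2\omega)$.
\end{assumption}

\section{Mean Field Equilibrium}\label{sec:MFE}

In this section, we attach to each local profile a residual that measures its distance from a best response. We then show how the mean of this residual determines the growth of the potential.

Let $A$ solve the Riccati equation of \citet{BYW24},
\begin{equation}\label{eq:ric}
\dot A=A^2+(2\kappa-\lambda_2)A-q,\qquad A(T)=\gamma,
\end{equation}
and let $\alpha$ be the positive zero of its right-hand side. The function $\sA(\tau)=A(T-\tau)$ does not depend on $T$. It lies between $\alpha$ and $\gamma$, and $|\sA(\tau)-\alpha|\le|\gamma-\alpha|e^{-\kappa\tau}$. Put $p^*=A+\rho/2$, $\sP=\sA+\rho/2$ and $p_\infty=\alpha+\rho/2$. Define
\[
r=\frac{\kappa+g-\sqrt{(\kappa-g)^2+4\alpha\lambda_2}}2,\qquad \hat r=g-p_\infty,\qquad \Delta=\kappa g-\alpha\lambda_2 .
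\]
Thus $r<\min(\kappa,g)$ is the smaller root of $(\kappa-r)(g-r)=\alpha\lambda_2$. The thresholds are
\[
k_-=1+\frac{\alpha\lambda_2}{\kappa\lambda_1},\qquad k_0=1+\frac{p_\infty}{\lambda_1},\qquad k_+=k_0+\frac1{\lambda_1}\Big(\kappa-\frac{\alpha\lambda_2}{p_\infty}\Big).
\]
Since $\alpha\lambda_2<\kappa p_\infty$, we have $1<k_-<k_0<k_+$. Evaluating the quadratic at $0$ and at $\hat r$ shows that $r$ and $\Delta$ have the sign of $k-k_-$, and that $\hat r<r$ exactly when $k<k_+$. Also, $\hat r<0$ exactly when $k<k_0$.

\subsection{The best response residual}

Fix a local profile and put $w^i=\theta^i+\frac\rho2y^i$, so that the running cost is $|w^i|^2+q|y^i|^2$. Let
\[
\eta(x,z)=zx+\frac{\phi(zx)}n,\qquad \xi(x,z)=\phi(zx)-\eta(x,z),
\]
and let $g_n=g-k\lambda_1/n$, $\kappa_n=\kappa+k\lambda_1/n$ and $\ell_n=\ell-\ell/n$. Then \eqref{eq:dyn} becomes
\begin{align}
dM_t&=(g_nM_t+\ell_n+\bar\theta_t)dt+\frac1n\sum_j\int\xi(U^j_{t-},z)\tilde N^j(dt,dz),\label{eq:M}\\
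dy^i_t&=(-\kappa_ny^i_t+w^i_t-\bar\theta_t)dt-\sum_j\Big(\delta_{ij}-\frac1n\Big)\int\eta(U^j_{t-},z)\tilde N^j(dt,dz).\label{eq:y}
\end{align}
Define
\begin{align}
\Psi_t&=\E\Big[\int_t^Te^{-\int_t^s(\kappa+A)}A(s)(\lambda_2M_s-\bar\theta_s)ds\,\Big|\,\mathcal F_t\Big],\label{eq:Psi}\\
R^i_t&=w^i_t+A(t)y^i_t+\Psi_t=\varphi_i(t,U^i_t)+p^*(t)(U^i_t-M_t)+\Psi_t.\label{eq:R}
\end{align}
By the Markov property, $\Psi_t=\Psi(t,\bU_t)$ for a continuous function $\Psi$. Let $\mu(t)=\E M_t$, $\psi(t)=\E\Psi_t$ and $b(t)=\E\bar R_t$. Since $\bar\theta=\bar R-\Psi$, equations \eqref{eq:M} and \eqref{eq:Psi} give
\begin{equation}\label{eq:bvp}
\begin{cases}
\dot\mu=g_n\mu+\ell_n-\psi+b,&\mu(0)=u,\\
\dot\psi=\kappa\psi-\lambda_2A\mu+Ab,&\psi(T)=0.
\end{cases}
\end{equation}
For $n=\infty$ and $b=0$, this is the consistency condition of \citet{BYW24}, whose coefficient $B_p$ equals $2\psi$. We denote its solution by $(m^*,\psi^*)$. Their strategy is the symmetric profile $\bphi^*$ given by
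\begin{equation}\label{eq:mf}
\varphi^*(t,x)=-p^*(t)(x-m^*(t))-\psi^*(t).
\end{equation}

\subsection{The forced fixed point problem}

Let $(\sm_n,\mathsf y_n)$ solve the homogeneous part of \eqref{eq:bvp} in the variable $\tau=T-t$:
\begin{equation}\label{eq:hom}
\sm_n'=-g_n\sm_n+\mathsf y_n,\qquad \mathsf y_n'=\lambda_2\sA\sm_n-\kappa\mathsf y_n,\qquad(\sm_n,\mathsf y_n)(0)=(1,0).
\end{equation}
We omit the index when $n=\infty$. For $k>k_-$, set
\begin{equation}\label{eq:plateau}
I=u+\frac{\kappa\ell}\Delta,\qquad F=\frac{\Delta+(\kappa+\alpha)^2}{2\Delta(\kappa+g)},\qquad
\cE_\infty=\frac{I^2}F=\frac{2(\kappa+g)(\Delta u+\kappa\ell)^2}{\Delta\,(\Delta+(\kappa+\alpha)^2)} .
\end{equation}

\begin{proposition}\label{prop}
For all $n\le\infty$, $T>0$, $u\in\R$ and $b\in L^2(0,T)$, problem \eqref{eq:bvp} has a unique solution. Moreover:
\begin{itemize}
\item[\rm(i)] $0<\sm(\tau)\le\sm_n(\tau)\le e^{k\lambda_1\tau/n}\sm(\tau)$, and $\sm_*=\lim_{\tau\to\infty}e^{r\tau}\sm(\tau)$ exists in $(0,\infty)$.
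\item[\rm(ii)] If $k<k_-$, then $m^*$ is bounded uniformly in $T$.
\item[\rm(iii)] If $k>k_-$ and $T\le n$, then, with $C$ independent of $n,T,u,b$,
\begin{equation}\label{eq:back}
|\mu(t)-\mu(T)\sm_n(T-t)|\le C\int_t^Te^{-r(s-t)}(1+|b(s)|)ds .
\end{equation}
\item[\rm(iv)] If $k>k_-$, there are a number $I_n$ and a continuous function $f_n$, depending on $T$ but not on $b$, such that
\begin{equation}\label{eq:dual}
\sm_n(T)\mu(T)=I_n+\int_0^Tf_nb\,dt .
\end{equation}
As $T\to\infty$ with $T\le n\le\infty$ and $u$ fixed, we have $I_n\to I$ and $\|f_n\|^2\to F$.
\end{itemize}
\end{proposition}

\begin{proof}
The off-diagonal coefficients in \eqref{eq:hom} are positive, so the inequalities in (i) follow by comparison. If the equations in \eqref{eq:bvp} are solved backward from $(\mu(T),0)$, then $\mu(0)$ is an affine function of $\mu(T)$ with slope $\sm_n(T)>0$. This proves existence and uniqueness.

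The function $\Pi=\sm+\mathsf y/(\kappa-r)\ge\sm$ satisfies $\Pi'=-r\Pi+\lambda_2(\sA-\alpha)\sm/(\kappa-r)$. As $\sA-\alpha$ is integrable, $e^{r\tau}\Pi$ has a finite positive limit. The ratio $\mathsf G=\mathsf y/\sm\ge0$ solves $\mathsf G'=\lambda_2\sA+(g-\kappa)\mathsf G-\mathsf G^2$. By scalar comparison, it tends to $g-r$, the only nonnegative zero of the limiting quadratic. This completes (i).

For (ii), the function $H(t)=\psi^*(t)-\mathsf G(T-t)m^*(t)$ solves $\dot H=(\kappa+\mathsf G)H-\ell\mathsf G$ with $H(T)=0$, so $0\le H\le\ell$. Now $\dot m^*=(g-\mathsf G(T-t))m^*+\ell-H$, and $g-\mathsf G(\tau)\to r<0$.

For (iii), the matrix $\left(\begin{smallmatrix}g&-1\\-\alpha\lambda_2&\kappa\end{smallmatrix}\right)$ has two distinct real eigenvalues, the smaller being $r$. It differs from the matrix of \eqref{eq:bvp} by a function whose $L^1(0,T)$ norm is bounded when $T\le n$. By Gronwall's lemma, the backward propagator from $s$ to $t\le s$ has norm at most $Ce^{-r(s-t)}$. Variation of constants gives \eqref{eq:back}.

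For (iv), solve $\dot\pi_1=-g_n\pi_1+\lambda_2A\pi_2$ and $\dot\pi_2=\pi_1-\kappa\pi_2$ with $\pi(0)=(1,0)$, and put $f_n=\pi_1+A\pi_2$. Then
\[
\frac d{dt}(\pi_1\mu+\pi_2\psi)=\ell_n\pi_1+f_nb .
\]
The same computation for the homogeneous solution shows that $\pi_1(T)=\sm_n(T)$. Hence \eqref{eq:dual} holds with $I_n=u+\ell_n\int_0^T\pi_1$. As in (iii), $|\pi(t)|\le Ce^{-rt}$. Furthermore, $\pi$ converges locally uniformly to the solution with $(g,\alpha)$ in place of $(g_n,A)$. The limits of $\pi_1$ and $f_n$ have the Laplace transforms
\[
\frac{s+\kappa}{s^2+(\kappa+g)s+\Delta}\quad\text{and}\quad\frac{s+\kappa+\alpha}{s^2+(\kappa+g)s+\Delta}.
\]
The first limit has integral $\kappa/\Delta$, and the second has squared $L^2$ norm $F$. Dominated convergence finishes the proof.
\end{proof}

In particular, for $k>k_-$ the mean field equilibrium satisfies
\begin{equation}\label{eq:run}
|m^*(t)|\le Ce^{rt},\qquad m^*(T)\sim Ie^{rT}/\sm_*\quad\text{as }T\to\infty.
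\end{equation}
By \eqref{eq:dual}, a profile can achieve $\mu(T)=o(e^{rT})$ only if $\|b\|^2\ge\cE_\infty-o(1)$.

\section{Approximate Nash Equilibrium}\label{sec:ANE}

We now state the main results. The model parameters and $L,\omega,K$ are fixed, the horizon is $T_n$, and $n\to\infty$. The first result bounds the average regret $\bar\cE\le\cE$.

\begin{theorem}\label{thm:lower}
Let $k>k_-$ and let Assumption~\ref{ass} hold. There is $C>0$ such that, uniformly over $\bphi\in\cS(L,\omega,K)$,
\[
\bar\cE(\bphi)\ge(1-o(1))\,\frac{\cE_\infty}{1+Cne^{-2rT_n}} .
\]
\end{theorem}

For $k_-<k<k_+$, define
\begin{align*}
\mathsf v(\tau)&=\lambda_2\int_\tau^\infty e^{-\int_\tau^s(2\kappa+2\sA-\lambda_2)}\sm(s)^2ds,\\
\mathsf s(\tau)&=(k-1)^2\lambda_2\int_\tau^\infty e^{2\int_\tau^s(g-\sP)}\big(\mathsf v(s)+\sm(s)^2\big)ds,\\
\mathsf B(\tau)&=\int_0^\tau e^{\int_s^\tau(g-\sP-\kappa-\sA)}\sA(s)(\lambda_2+\sP(s))ds,\\
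\Gamma&=\int_0^\infty(\sP-\mathsf B)^2\,\mathsf s\,d\tau,\qquad \chi=\frac{\sm_*^2}{\Gamma F}.
\end{align*}
Since $\hat r<r<\kappa$, the function $\mathsf B$ is bounded and $\mathsf v,\mathsf s=O(e^{-2r\tau})$. Also $\mathsf s>0$ and $\sP(0)>0=\mathsf B(0)$. Hence $0<\Gamma<\infty$.

\begin{theorem}\label{thm:exact}
Let $k_-<k<k_+$ and $L\ge\max(\alpha,\gamma)+\rho/2$. Let Assumption~\ref{ass} hold for some $\omega\in(\hat r,r)$. Then
\[
\inf_{\bphi\in\cL(L)}\cE(\bphi)\sim\frac{\cE_\infty}{1+\chi ne^{-2rT_n}},\qquad
\cE(\bphi^*)\sim\frac{\cE_\infty}{\chi ne^{-2rT_n}} .
\]
The infimum is attained asymptotically by profiles with gain $p^*$.
\end{theorem}

The profiles in Theorem~\ref{thm:exact} are not assumed to satisfy \eqref{eq:growth}. Because $\omega<r$, the permitted horizons extend past
\[
T_n^*=\frac{\log n}{2r}
\]
by a positive multiple of $\log n$. If $k_-<k<k_0$, we may take $\omega<0$, and all diverging horizons $T_n=o(n)$ are permitted.

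Every symmetric affine profile with gain $p^*$ satisfies \eqref{eq:growth} when $\omega\ge\hat r$ and $K\ge|\gamma-\alpha|/\kappa$. The two theorems therefore give the cutoff.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:exact}, let $K\ge|\gamma-\alpha|/\kappa$. The least Nash error over $\cL(L)\cup\cS(L,\omega,K)$ tends to $0$ if and only if $T_n-T_n^*\to-\infty$. It tends to $\cE_\infty$ if $T_n-T^*_n\to+\infty$.
\end{corollary}

The next result shows that the threshold $k_-$ is sharp.

\begin{theorem}\label{thm:sub}
If $1<k<k_-$, $T_n\to\infty$ and $T_n=o(n)$, then $\cE(\bphi^*)=O(T_n/n)$.
\end{theorem}

As an example, take full resets $\nu=\delta_1$, with $a=1/2$, $\rho=1$ and $\beta=17/4$. Then $\kappa=2$, $\alpha=1$ and $(k_-,k_0,k_+)=(3/2,5/2,23/6)$. For $k=2$,
\[
r=\frac{3-\sqrt5}2,\qquad \cE_\infty=\frac35(u+2\ell)^2 .
\]
With a million neurons, $T_n^*$ is about $18$ mean interspike intervals.

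These results have three limitations. For arbitrary $L$-Lipschitz profiles, Theorem~\ref{thm:lower} applies with $\omega=g+L$, and then gives a lower bound of order $e^{2rT_n}/n$ only on horizons that end before $T_n^*$. We do not determine whether nonlinear feedbacks improve the constant $\chi$. Finally, we do not treat $k=k_-$, and we prove no matching upper bound for $k\ge k_+$.

\subsection{The lower bound}

Under Assumption~\ref{ass}, fix $\omega'>\omega$ of the same sign for which the assumption still holds, with $\omega'<r$ if $\omega<r$. Put $\Lambda=1+e^{\omega'T_n}$. Then
\begin{equation}\label{eq:Lambda}
\sup_{0\le s\le T_n}e^{2\omega's}+\int_0^{T_n}e^{2\omega's}ds\le C\Lambda^2,\qquad \Lambda^2T_n=o(n).
\end{equation}
For a local profile, set
\[
\cR^2=\frac1n\sum_i\|R^i\|^2,\quad \cN^2=\frac1n\sum_i\big\|1+|U^i|\big\|_*^2,\quad v(t)=\frac1n\sum_i\E|y^i_t|^2,\quad\sigma(t)=\Var M_t .
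\]
All estimates below are for large $n$. In the next two lemmas, we allow any horizon $T\in[1,T_n]$ and any initial value $u\in\R$. Their constants and $o(\cdot)$ terms are uniform in $T$, $u$ and $\bphi\in\cS(L,\omega,K)$. The first lemma is proved in the appendix.

\begin{lemma}\label{lem:aux}
Let Assumption~\ref{ass} hold and let $\bphi\in\cS(L,\omega,K)$. Then:
\begin{itemize}
\item[\rm(i)] $|\Psi(t,x)-\Psi(t,x')|\le Cn^{-1}|x-x'|_1\int_0^{T-t}e^{(\omega-\kappa)s}ds$;
\item[\rm(ii)] $\bar\cE^{1/2}=(1+o(1))\cR+O(\Lambda\cN/n)$;
\item[\rm(iii)] $\int_0^T\sigma\le C\Lambda^2\cN^2/n$ and $\cN^2\le C(T+\cR^2+\|\mu\|_*^2)$.
\end{itemize}
\end{lemma}

We shall use the following consequence of the martingale representation in \citet{LP11} and the It\^o isometry. Let $G$ be a square integrable function of $(N^j)_{j\in J}$, and let $\mathcal G_s$ be generated by these measures before time $s$. If $\nabla^j_{s,z}G$ is the change in $G$ caused by adding the atom $(s,z)$ to $N^j$, then
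\begin{equation}\label{eq:CO}
\Var G=\sum_{j\in J}\int_0^T\!\!\int\E\Big[\big(\E[\nabla^j_{s,z}G\mid\mathcal G_s]\big)^2\Big]\nu(dz)ds .
\end{equation}
The next lemma is where the loss of memory at spikes enters.

\begin{lemma}\label{lem:burst}
Let $k>k_-$, let Assumption~\ref{ass} hold and let $\bphi\in\cS(L,\omega,K)$. Then
\begin{align}
\|b\|^2+\frac{\mu(T)^2}{Cn}&\le(1+o(1))\cR^2+\frac Cn,\label{eq:burst}\\
\bar\cE&=(1+o(1))\cR^2+o(1/n).\label{eq:equiv}
\end{align}
\end{lemma}

\begin{proof}
Let $\delta\in(0,1/3)$, to be chosen. Until it is chosen, $C$ does not depend on $\delta$. Pick $z_0>0$ with $\nu([z_0,1])>0$ and an integer $m_0\ge1$ with $(1-z_0)^{m_0}\le\delta$. Fix $i$, $t\in[T-\delta,T]$ and $s\in[t-2\delta,t-\delta]$. Let $\mathcal B$ be the event that neuron $i$ spikes exactly $m_0$ times in $(s,t]$, each time with mark at least $z_0$. It is independent of $\mathcal F_s$, and its probability is bounded below by a positive number depending only on $\delta$ and $\nu$.

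Add an atom $(s,z)$ to $N^j$, where $j\ne i$, and let $D$ be the resulting change in $\bU$. Put
\[
S=\frac1n\sum_{l\ne i}|D^l|,\qquad x=U^j_s,\qquad \varsigma=\frac{1+|x|}n .
\]
At time $s$, we have $S+|D^i|\le C\varsigma$ and $\bar D=\xi(x,z)/n$. Write $\E'$ for expectation given $\mathcal F_s$ and $N^i$, and work on $\mathcal B$.

Between the spikes of neuron $i$, equation \eqref{eq:dyn} and the Lipschitz bound show that $\E'S$ and $\E'|D^i|$ grow at rate at most $C\E'(S+|D^i|)$. A spike of neuron $i$ with mark $z'$ lowers $|D^i|$ by $z'|D^i|$ and raises $S$ by at most $kz'|D^i|/n$. For $n\ge k$, it does not increase their sum. Hence $\E'(S+|D^i|)\le C\varsigma$ on $[s,t]$.

It follows that $\E'|D^i|$ grows at rate at most $C\varsigma$ between the $m_0$ spikes, each of which multiplies it by at most $1-z_0$. Likewise, the expected variation of $\bar D$ accumulates at rate at most $C\varsigma$ between these spikes, and each of them adds at most $C\varsigma/n$. For $n\ge m_0/\delta$, we obtain
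\[
\E'|D^i_t|+\E'\big|\bar D_t-\xi(x,z)/n\big|\le C\delta\varsigma .
\]
By Lemma~\ref{lem:aux}(i), also $\E'|\nabla^j_{s,z}\Psi_t|\le C\delta\varsigma$. Therefore \eqref{eq:R} gives, on $\mathcal B$,
\[
\big|\E'\nabla^j_{s,z}R^i_t+p^*(t)\xi(x,z)/n\big|\le C\delta(1+|x|)/n .
\]
Now $\int\xi(x,z)\nu(dz)=g_nx+\ell_n$, where $g_n\to g>0$, and $p^*\ge\rho/2$. Fix $\delta$ so that $C\delta\le\rho g/8$. By Jensen's inequality,
\[
\int\big(\E'\nabla^j_{s,z}R^i_t\big)^2\nu(dz)\ge\frac{C^{-1}x^2-C}{n^2}\qquad\text{on }\mathcal B .
\]

Apply \eqref{eq:CO} to $(N^j)_{j\ne i}$, conditionally on $N^i$. Since $\mathcal B$ is independent of $x$,
\[
\Var R^i_t\ge\E\Var(R^i_t\mid N^i)\ge\frac1{n^2}\sum_{j\ne i}\int_{t-2\delta}^{t-\delta}\big(C^{-1}\E|U^j_s|^2-C\big)ds .
\]
We have $\frac1n\sum_j\E|U^j_s|^2\ge\mu(s)^2$. By \eqref{eq:back}, $\mu(s)^2\ge C^{-1}\mu(T)^2-C(1+\|b\|^2)$ on $[T-1,T]$. Average over $i$ and integrate over $t\in[T-\delta,T]$. Using also $\frac1n\sum_i(\E R^i_t)^2\ge b(t)^2$ on $[0,T]$, we get
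\[
\cR^2\ge\|b\|^2+\frac{\mu(T)^2}{Cn}-\frac Cn(1+\|b\|^2).
\]
As $\|b\|\le\cR$, this proves \eqref{eq:burst}.

Finally, \eqref{eq:back} gives $\|\mu\|_*^2\le C(T+\mu(T)^2+\|b\|^2)$. By Lemma~\ref{lem:aux}(iii) and \eqref{eq:burst}, it follows that $\cN^2\le C(T+n\cR^2)$. Thus $\Lambda\cN/n=o(\cR+n^{-1/2})$ by \eqref{eq:Lambda}, and Lemma~\ref{lem:aux}(ii) yields \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T=T_n$. By \eqref{eq:dual} and the Cauchy--Schwarz inequality, for every $\Gamma'>0$,
\begin{equation}\label{eq:CS}
\|b\|^2+\frac{\Gamma'}n\mu(T)^2\ge\frac{I_n^2}{\|f_n\|^2+n\sm_n(T)^2/\Gamma'}\sim\frac{I^2}{F+n\sm_*^2e^{-2rT}/\Gamma'} .
\end{equation}
The equivalence uses Proposition~\ref{prop} and $T=o(n)$. Since $T\to\infty$, the quantity $1/n$ is negligible compared with the right-hand side. Take $\Gamma'=1/C$ and apply \eqref{eq:burst} and \eqref{eq:equiv}.
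\end{proof}

\subsection{The optimal affine feedback}

Consider a symmetric affine profile with gain $p$. By \eqref{eq:M} and \eqref{eq:Psi}, $\Psi=\psi+B(M-\mu)$, where
\[
B(t)=\int_t^Te^{\int_t^s(g_n-p-\kappa-A)}A(s)(\lambda_2+p(s))ds .
\]
Hence $R^i=b+(p^*-p)y^i+(B-p)(M-\mu)$. Since $\sum_iy^i=0$,
\begin{equation}\label{eq:split}
\cR^2=\|b\|^2+\int_0^T(p-p^*)^2v\,dt+\mathcal V,\qquad \mathcal V=\int_0^T(p-B)^2\sigma\,dt .
\end{equation}
Put $Q=\mu^2+v+\sigma=\frac1n\sum_j\E|U^j|^2$. It\^o's formula applied to \eqref{eq:M} and \eqref{eq:y} gives $v(0)=\sigma(0)=0$ and
\begin{equation}\label{eq:mom}
\begin{aligned}
\dot v&=-(2\kappa-\rho+2p-\lambda_2)v+\lambda_2(\mu^2+\sigma)+O\big((1+Q)/n\big),\\
\dot\sigma&=2(g_n-p)\sigma+n^{-1}\big[(k-1)^2\lambda_2Q+O(1+|\mu|+Q/n)\big].
\end{aligned}
\end{equation}
In particular, with $C$ depending only on the model and on $L$,
\begin{equation}\label{eq:vlow}
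v(t)\ge C^{-1}\int_{t-1}^t\mu^2ds-C/n,\qquad t\ge1 .
\end{equation}

We first show that a bounded Nash error forces the growth condition \eqref{eq:growth}.

\begin{lemma}\label{lem:stable}
Under the hypotheses of Theorem~\ref{thm:exact}, for each $K_0>0$ there is $K$ such that, for large $n$, every $\bphi\in\cL(L)$ with $\cE(\bphi)\le K_0$ belongs to $\cS(L,\omega,K)$.
\end{lemma}

\begin{proof}
Let $K\ge g+L+|\omega|$, to be chosen. Let $t_0\ge0$ be the least time such that the inequality in \eqref{eq:growth} holds for all $t_0\le s\le t\le T$. Then $t_0\le T-1$.

Consider the game on $[t_0,T]$ started from $x\in\R^n$. Let neuron $i$ add to its control a fixed process that depends only on the spikes after $t_0$. The resulting change in $\bU$ solves a linear equation which does not involve $x$, so the expected saving is affine in $x$. In the original game, the same modification saves the value of this affine function at $\E\bU_{t_0}=(\mu(t_0),\dots,\mu(t_0))$. Consequently, the game on $[t_0,T]$ with common initial value $\mu(t_0)$ has Nash error at most $K_0$.

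In the rest of the proof, $\mu,\psi,b,v,\cR$ refer to this shorter game. Lemma~\ref{lem:burst} applies to it and gives $\cR^2\le2K_0$ for $n\ge n_0(K)$. The constants below do not depend on $K$.

For $t\in[t_0+1,T]$, let $\vartheta$ be a translate of a fixed smooth function, supported in $(t-1,t)$ and of integral one. Put $\vartheta_1=\dot\vartheta+\kappa\vartheta$. Integration by parts in \eqref{eq:bvp} gives
\[
\int\vartheta_1\psi=\int\vartheta A(\lambda_2\mu-b),\qquad
\kappa\ell_n=-\int\dot\vartheta_1\mu+\int\vartheta_1(\psi-g_n\mu-b).
\]
Since $\ell>0$, it follows that $\int_{t-1}^t(\mu^2+b^2)\ge C^{-1}$. By \eqref{eq:vlow}, $v(t)+\int_{t-1}^tb^2\ge C^{-1}$ for large $n$. Multiply this by the bounded function $(p-p^*)^2$ and integrate. By \eqref{eq:split},
\[
\int_{t_0}^T(p-p^*)^2dt\le C(1+\cR^2)\le C(1+2K_0)=:C_0 .
\]
Therefore, for $t_0\le s\le t\le T$,
\[
\int_s^t(g-p)\le\hat r(t-s)+\frac{|\gamma-\alpha|}\kappa+\sqrt{C_0(t-s)}\le\omega(t-s)+K_1,
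\]
where $K_1=|\gamma-\alpha|/\kappa+C_0/(4(\omega-\hat r))$ does not depend on $K$. Choose $K>K_1$. If $t_0>0$, the inequality with $K$ would extend to the left of $t_0$ by continuity. Hence $t_0=0$.
\end{proof}

The last lemma, proved in the appendix, evaluates the term $\mathcal V$.

\begin{lemma}\label{lem:V}
Under the hypotheses of Theorem~\ref{thm:exact}, consider a sequence of profiles in $\cL(L)$ with $T=T_n$.
\begin{itemize}
\item[\rm(i)] If $|\mu(T)|\to\infty$ and $\cR=o(|\mu(T)|)$, then $\mathcal V\ge(\Gamma-o(1))\mu(T)^2/n$.
\item[\rm(ii)] If $p=p^*$, then for each $\varepsilon>0$ and large $n$,
\[
\mathcal V\le(\Gamma+\varepsilon)\mu(T)^2/n+C_\varepsilon\Lambda^2(T+\|b\|^2)/n .
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $T=T_n$ and $e_n=\cE_\infty/(1+\chi ne^{-2rT})$. This is the last expression in \eqref{eq:CS} with $\Gamma'=\Gamma$, and it has the order of $\min(1,e^{2rT}/n)$. By \eqref{eq:Lambda} and $\omega'<r$, both $1/n$ and $\Lambda^2T/n$ are $o(e_n)$. For symmetric profiles, $\cE=\bar\cE$.

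\emph{Upper bound.} Take
\[
b=-\frac{I_n}{\|f_n\|^2+n\sm_n(T)^2/\Gamma}\,f_n,
\]
let $(\mu,\psi)$ solve \eqref{eq:bvp}, and give every neuron the feedback
\[
\varphi(t,x)=-p^*(t)(x-\mu(t))-\psi(t)+b(t).
\]
By \eqref{eq:M}, $\E M=\mu$ and $\E\bar\theta=b-\psi$. Then \eqref{eq:Psi} gives $\E\Psi=\psi$, so the mean residual is indeed $b$. By \eqref{eq:dual}, this $b$ gives equality in the inequality in \eqref{eq:CS} with $\Gamma'=\Gamma$. Now \eqref{eq:split}, Lemma~\ref{lem:V}(ii) and \eqref{eq:equiv} show that $\cE\le(1+o(1))e_n$.

\emph{Lower bound.} It suffices to consider profiles in $\cL(L)$ with $\cE\le2e_n\le2\cE_\infty$. By Lemma~\ref{lem:stable}, they satisfy \eqref{eq:equiv}, so $\cR$ is bounded. Passing to subsequences, we may assume that $\mu(T)$ is bounded or that $|\mu(T)|\to\infty$. In the first case $\mu(T)^2/n=o(e_n)$, and in the second Lemma~\ref{lem:V}(i) applies. In both cases, \eqref{eq:split} and \eqref{eq:CS} give
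\[
\cR^2\ge(1-o(1))\big(\|b\|^2+\Gamma\mu(T)^2/n\big)-o(e_n)\ge(1-o(1))e_n .
\]
Together with \eqref{eq:equiv}, this proves the first equivalence.

\emph{The mean field strategy.} Under \eqref{eq:mf}, the bias $d=\mu-m^*$ satisfies $d(0)=0$ and
\begin{equation}\label{eq:bias}
\begin{aligned}
\dot d&=(g_n-p^*)d-(k\lambda_1m^*+\ell)/n,\\
b(t)&=-p^*(t)d(t)+\int_t^Te^{-\int_t^s(\kappa+A)}A(s)(\lambda_2+p^*(s))\,d(s)\,ds .
\end{aligned}
\end{equation}
By \eqref{eq:run} and $\hat r<r$, we have $|d(t)|\le Ce^{rt}/n$. Hence $\|b\|\le Ce^{rT}/n$ and $\mu(T)\sim Ie^{rT}/\sm_*$. Lemma~\ref{lem:V}(ii) gives $\cR^2\le(\Gamma+o(1))\mu(T)^2/n$. Part (i) then applies and gives the reverse inequality. By \eqref{eq:equiv},
\[
\cE(\bphi^*)\sim\frac{\Gamma I^2e^{2rT}}{n\sm_*^2}=\frac{\cE_\infty}{\chi ne^{-2rT}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Since $k<k_0$, we can choose $\omega\in(\hat r,0)$. Then $\Lambda$ is bounded and $\bphi^*\in\cS(L,\omega,K)$ for suitable $L$ and $K$. By Proposition~\ref{prop}(ii) and \eqref{eq:bias}, $|\mu|\le C$ and $|b|\le C/n$. The function $B$ is bounded, so \eqref{eq:split} and Lemma~\ref{lem:aux}(iii) give
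\[
\cR^2\le CT/n^2+C\cN^2/n,\qquad\cN^2\le C(T+\cR^2).
\]
Thus $\cR^2\le CT/n$ and $\cN^2\le CT$. The claim follows from Lemma~\ref{lem:aux}(ii).
\end{proof}

\appendix
\section{Proofs of Auxiliary Results}\label{sec:app}

Below, the drift of a process includes the compensator of its jumps. For fixed $n$ and $T$, all state processes have square integrable suprema, which justifies taking expectations.

\begin{proof}[Proof of Lemma~\ref{lem:aux}]
(i) Let $D$ be the difference of two solutions under $\bphi$ which start at time $t$ from $x$ and $x'$ and use the same spikes. Between spikes,
\[
\frac d{ds}|D^j|\le-(a+p)|D^j|+a|\bar D| .
\]
A spike of neuron $j$ with mark $z$ increases $|D|_1$ by at most $(k-1)z|D^j|$. Hence the drift of $|D|_1$ is at most $(g-p)|D|_1$, and \eqref{eq:growth} gives
\begin{equation}\label{eq:L1}
\E|D_s|_1\le e^{K+\omega(s-t)}|x-x'|_1 .
\end{equation}
The quantity $\lambda_2M-\bar\theta$ is $(\lambda_2+L)/n$-Lipschitz for $|\cdot|_1$, so (i) follows from \eqref{eq:Psi}.

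\medskip
(ii) Let neuron $i$ deviate. Let $\zeta$ be the resulting change in $w^i$, and let $D$ now be the change in $\bU$. Every $\zeta\in\mathcal A$ occurs: it is produced by the control $w^i+\zeta-\frac\rho2\check y^i$, where $\check y^i$ is the new value of $y^i$. Define $Y$ by
\[
dY_t=(-\kappa Y_t+\zeta_t)dt-\int zY_{t-}\tilde N^i(dt,dz),\qquad Y_0=0,
\]
and put $h=\zeta+AY$. The map $\zeta\mapsto h$ is a bijection of $\mathcal A$. It\^o's formula for $AY^2$ and \eqref{eq:ric} give
\begin{equation}\label{eq:quad}
\|\zeta\|^2+q\|Y\|^2+\gamma\E Y_T^2=\|h\|^2 .
\end{equation}

\emph{Step 1: the influence of one neuron.} Put
\[
S=\frac1n\sum_{j\ne i}|D^j|,\qquad W=\frac1n\sum_{j\ne i}|D^j|^2,\qquad X=\frac{|D^i|}n,
\]
so that $|\bar D|\le S+X$. As in (i), the drift of $S$ is at most $(g-p)S+CX$. A spike of neuron $j$ changes $S$ by at most $C|D^j|/n$ in absolute value. Thus the drift of $S^2$ is at most
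\[
2(g-p)S^2+C_1(SX+W/n+X^2).
\]
Between spikes, $\dot W\le-2(a+p)W+2aS(S+X)$. The spikes of neuron $j$ do not increase $|D^j|^2$, while those of the other neurons add at most $C|D^j|(S+X)+C(W/n+X^2)$ to its drift. Since $g>0$, for large $n$ the drift of $W$ is at most
\[
(2(g-p)-a)W+C(S^2+X^2).
\]
By Young's inequality, $Z=S^2+C_1W/(an)$ therefore has drift at most $2(g-p+\omega'-\omega)Z+CX^2$. Gronwall's lemma, \eqref{eq:growth} and \eqref{eq:Lambda} yield
\[
\E Z_t\le\frac C{n^2}\int_0^te^{2\omega'(t-s)}\E|D^i_s|^2ds,\qquad \|\sqrt Z\|_*\le\frac{C\Lambda}n\|D^i\|_* .
\]
The process $V=D^i-Y$ starts at zero and satisfies
\[
dV_t=-\Big(a+\frac\rho2\Big)(V_t-\bar D_t)dt-\int zV_{t-}N^i(dt,dz)+\frac kn\sum_{j\ne i}\int zD^j_{t-}N^j(dt,dz).
\]
The drift of $V^2$ is at most $-aV^2+C(Z+X^2)$. Hence $\|V\|_*+\|\bar D\|_*\le C\Lambda n^{-1}\|D^i\|_*$. As $\Lambda/n\to0$, this implies $\|D^i\|_*\le2\|Y\|_*$. The change in $y^i$ is $D^i-\bar D$, and by \eqref{eq:quad},
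\begin{equation}\label{eq:infl}
\|D^i-\bar D-Y\|_*\le C\Lambda n^{-1}\|h\| .
\end{equation}

\emph{Step 2: completion of squares.} The drift of $\Psi$ is $(\kappa+A)\Psi-A(\lambda_2M-\bar\theta)$. By (i), its jump at a spike of neuron $i$ is at most $C\Lambda(1+|U^i_{t-}|)/n$ in absolute value. By \eqref{eq:y}, the covariation of $Y$ and $y^i$ has drift $Y[\lambda_2U^i+O((1+|U^i|)/n)]$. Using \eqref{eq:ric} and \eqref{eq:y}, we find that the drift of $Y(Ay^i+\Psi)$ is
\[
\zeta(Ay^i+\Psi)+Y(AR^i-qy^i)+O(\Lambda/n)\,|Y|\,(1+|U^i|+|M|).
\]
With $\cN_i=\|1+|U^i|+|M|\|_*$, it follows that
\[
\E\Big[\int_0^T(w^i\zeta+qy^iY)dt+\gamma y^i_TY_T\Big]=\E\int_0^ThR^idt+O(\Lambda/n)\,\cN_i\|h\| .
\]
Expand the cost and use this identity, \eqref{eq:quad} and \eqref{eq:infl}. The deviation changes $J_i$ by
\[
2\,\E\int_0^ThR^idt+\|h\|^2+O(\Lambda/n)\big(\cN_i\|h\|+\|h\|^2\big).
\]
Put $\delta_n=C\Lambda/n$. Taking $h$ to be a multiple of $R^i$ for the lower bound, and using the Cauchy--Schwarz inequality for the upper bound, we obtain
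\[
\frac{(\|R^i\|-\delta_n\cN_i)_+^2}{1+\delta_n}\le\cE_i\le\frac{(\|R^i\|+\delta_n\cN_i)^2}{1-\delta_n}.
\]
Since $\frac1n\sum_i\cN_i^2\le4\cN^2$, Minkowski's inequality gives (ii).

\medskip
(iii) An additional spike of neuron $j$ at time $s$ moves $\bU_s$ by at most $C(1+|U^j_s|)$ in the norm $|\cdot|_1$. By \eqref{eq:CO} and \eqref{eq:L1},
\[
\sigma(t)\le\frac C{n^2}\sum_j\int_0^te^{2\omega(t-s)}\E(1+|U^j_s|)^2ds .
\]
Hence $\sigma(T)+\int_0^T\sigma\le C\Lambda^2\cN^2/n$. Next, $w^i-\bar\theta=-Ay^i+R^i-\bar R$, so \eqref{eq:y} gives
\begin{align*}
\dot v&=-2(\kappa_n+A)v+\frac2n\sum_i\E[y^iR^i]+\frac{n-1}{n^2}\sum_j\E\int\eta(U^j,z)^2\nu(dz)\\
&\le-\kappa v+C\Big(1+\mu^2+\sigma+\frac1n\sum_i\E|R^i|^2\Big).
\end{align*}
Here we used $\lambda_2<\kappa$ and $\frac1n\sum_j\E|U^j|^2=\mu^2+v+\sigma$. Integrating from $v(0)=0$ bounds $v(T)+\int_0^Tv$, and so
\[
\cN^2\le C(T+\cR^2+\|\mu\|_*^2)+C\Lambda^2\cN^2/n .
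\]
The last term can be absorbed by \eqref{eq:Lambda}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Write $\mu(t)=\mu(T)\sm_n(T-t)+\mu_1(t)$. By \eqref{eq:back},
\[
\sup_t|\mu_1(t)|\le C(1+\|b\|),\qquad\|\mu_1\|^2\le C(T+\|b\|^2).
\]
Also, $\sm_n/\sm\to1$ uniformly on $[0,T]$, because $T=o(n)$.

(i) Fix $\bar\tau>0$. Since $\|b\|\le\cR$, we have $\mu(T-\tau)/\mu(T)\to\sm(\tau)>0$ uniformly on $[0,\bar\tau+1]$. By \eqref{eq:vlow}, $v/\mu(T)^2$ is bounded away from zero on $[T-\bar\tau,T]$. Then \eqref{eq:split} shows that $p(T-\cdot)\to\sP$ in $L^2(0,\bar\tau)$. In particular, $B(T-\cdot)\to\mathsf B$ uniformly on $[0,\bar\tau]$.

Let $\mathsf v^{\bar\tau}$ and $\mathsf s^{\bar\tau}$ be defined like $\mathsf v$ and $\mathsf s$, with upper limits $\bar\tau$, and with $\mathsf v^{\bar\tau}$ in the integrand of $\mathsf s^{\bar\tau}$. Apply variation of constants to \eqref{eq:mom} on $[T-\bar\tau,T]$. Discard the nonnegative initial values and the nonnegative contributions of $\sigma$ to the source terms. Uniformly for $\tau\le\bar\tau$, this gives
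\[
\frac{v(T-\tau)}{\mu(T)^2}\ge\mathsf v^{\bar\tau}(\tau)-o(1),\qquad
\frac{n\sigma(T-\tau)}{\mu(T)^2}\ge\mathsf s^{\bar\tau}(\tau)-o(1).
\]
Therefore $\liminf_n n\mathcal V/\mu(T)^2\ge\int_0^{\bar\tau}(\sP-\mathsf B)^2\mathsf s^{\bar\tau}d\tau$. This integral increases to $\Gamma$ as $\bar\tau\to\infty$.

(ii) Let $\varepsilon\in(0,1)$. For large $n$,
\[
\mu(t)^2\le(1+\varepsilon)\mu(T)^2\sm(T-t)^2+C_\varepsilon\mu_1(t)^2,\qquad|\mu|\le\varepsilon\mu^2+C_\varepsilon .
\]
In \eqref{eq:mom}, the terms of order $1/n$ that multiply $v$ in the first equation and $\sigma$ in the second change the propagators by a factor $e^{O(T/n)}=1+o(1)$. The first propagator decays exponentially, and the second is at most $Ce^{2\omega'(t-s)}$. Variation of constants in the two equations in turn gives
\[
v(t)\le(1+C\varepsilon)\mu(T)^2\,\mathsf v(T-t)+v_1(t),\qquad
\sigma(t)\le(1+C\varepsilon)\frac{\mu(T)^2}n\,\mathsf s(T-t)+\sigma_1(t),
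\]
where $v_1,\sigma_1\ge0$ and
\[
\int_0^Tv_1+\frac n{\Lambda^2}\int_0^T\sigma_1\le C_\varepsilon\Big(T+\|b\|^2+\int_0^T\sigma\Big).
\]
Integrate the bound on $\sigma$ and use $\Lambda^2/n\to0$ to obtain
\[
\int_0^T\sigma_1\le o(1)\frac{\mu(T)^2}n+C_\varepsilon\frac{\Lambda^2}n(T+\|b\|^2).
\]
Finally, $B(t)=\mathsf B(T-t)+O(1/n)$ uniformly in $t$, because $\hat r<\kappa$. Multiply the bound on $\sigma$ by the bounded function $(p^*-B)^2$, integrate, and rename $\varepsilon$.
\end{proof}

\end{document}
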